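# WHEN DEPLOYMENT OUTGROWS EVALUATION: SHARP MARGINS FOR EXACT-QUOTA TARGETING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A treatment ranking is evaluated on one cohort and then fills an integer quota in a batch of another size. We determine how precisely the average gain of $d$ rankings can be certified when each is scored only on its own $m$ trial rows and serves a batch of $B$ people. The budget and the equal version weights are fixed in advance, and effect signals are bounded and unbiased. No regularity is assumed at the budget boundary, and each ranking may depend on all earlier evaluations. For $B\le m$, the minimax margin of a lower confidence bound has order $(md)^{-1/2}$, and no quota correction is needed. For $B\ge(1+\delta)m$, as $d\to\infty$ with $d\le m^{1-\delta}$ and $\delta>0$ fixed, the order is $d^{-m/(2B)}(m\log d)^{-1/2}$, and we obtain the exact leading constant. A randomized bound with signed rank weights attains it. A trial with prespecified scores shows that no procedure does better. Four-level scores already force this rate up to a factor $\log d$. Scoring each ranking on all later cohorts restores the order $(md)^{-1/2}$ for every $B$.

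## 1 INTRODUCTION

A program has built many versions of a model that ranks applicants. It tested each version on the next cohort of a randomized trial and kept the resulting scores and outcomes. Each version will now receive a batch of new applicants and treat a fixed fraction of them. Before proceeding, the program wants a lower confidence bound on the average benefit.

Anonymous (2027), which we call the source paper, provides such a bound in two steps. It first covers the gain of the population-threshold rules, under conditions on treatment effects or score masses near the threshold. It then subtracts a correction for ranking within a finite batch. The boundary conditions are hard to verify, and the correction does not shrink as more versions are evaluated. We ask how much precision is possible without either.

The answer depends on which is larger, the evaluation cohort or the deployment batch. A cohort contains many copies of any smaller batch, so it gives an unbiased estimate of that batch's gain. Errors then average out across versions. A larger batch places its cutoff more accurately than the cohort can, and its gain must be extrapolated. Averaging still helps, but at a slower rate. When batches are twice as large as cohorts, the power $d^{-1/2}$ becomes $d^{-1/4}$. For population thresholds, only a factor $(\log d)^{-1/2}$ remains.

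Our main result gives the best possible margin, including its constant, when batches exceed cohorts by at least a fixed factor and there are many versions, though polynomially fewer than rows per cohort. It concerns one budget and the equal mixture. The upper bound permits arbitrary feedback between versions and the lower bound uses none, so feedback has no first-order cost in this problem.

**Related work.** Budget-constrained values and rank-weighted effects are standard measures of targeting (Imai & Li, 2023; Yadlowsky et al., 2025). Nondifferentiability obstructs unbiased estimation and the bootstrap (Hirano & Porter, 2012; Fang & Santos, 2019), and Proposition 8 of the source paper shows that subsampling can fail near an atomic boundary. These results do not say what can be gained by combining many irregular evaluations.

The closest lower bounds concern nonsmooth averages (Lepski et al., 1999). Cai & Low (2011) obtain the order $(\log d)^{-1/2}$ for the mean absolute value of $d$ unrestricted normal means, and Vinayak et al. (2019) obtain a related rate for populations of binomial parameters. Their results anticipate our order for population thresholds, but not its constant. In species prediction, extrapolation produces a change from root-$n$ to slower polynomial rates (Orlitsky et al., 2016; Polyanskiy & Wu, 2019); the latter paper finds those rates up to logarithms using the three-lines theorem. We use the Poisson kernel underlying that theorem, together with an extremal approximation of Sz.-Nagy (1939), to obtain an exact constant for quota gains. Matching a bias-aware linear bound to a hardest test follows Donoho (1994) and Armstrong & Kolesár (2018).

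## 2 HOW BATCH SIZE CHANGES THE TARGET

There are $d$ versions and $d$ disjoint cohorts of $m$ rows, with $n=md$. Write $\tau(X)$ for the conditional treatment effect, $\mathcal H_{k-1}$ for the history before cohort $k$, and $E_{k-1}$ for conditioning on it. We assume the following.

**C1 (honesty).** Rows $(X,A,Y)$ are i.i.d. The score $s_k$ and effect signal $\Gamma_k$ are functions determined by $\mathcal H_{k-1}$, which is independent of cohorts $k,\dots,d$. Independent uniform keys break ties.

**C2 (bounded signals).** For known $0<M\le\bar M$, we have $E_{k-1}(\Gamma_k\mid X)=\tau(X)$, $|\tau|\le M$, and $|\Gamma_k|\le\bar M$.

The augmented inverse-probability signal satisfies C2 in a trial with known propensities, overlap, and bounded outcomes and fitted regressions.

Let $U\sim\mathrm{Unif}(0,1)$ be a person's population rank under $s_k$, counted from the top, and set $g_k(u)=E_{k-1}\{\tau(X)\mid U=u\}$. Fix a budget $q\in(0,1)$. Each version treats the top $\lceil qB\rceil$ of $B$ new people. The expected gain per person is

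$$G_B=\frac1d\sum_{k=1}^d\int_0^1 g_k(u)\pi_B(u)\,du,\qquad \pi_B(u)=P\{\mathrm{Bin}(B-1,u)<qB\}. \tag{1}$$

The population gain is the case $B=\infty$, with $\pi_\infty(u)=\mathbf 1\{u<q\}$.

Let $\Gamma_{k,[j]}$ be the signal of the $j$th-ranked row in cohort $k$. For deterministic weights $w_j$, define

$$\widehat G=\frac1n\sum_{k=1}^d\sum_{j=1}^m w_j\Gamma_{k,[j]},\qquad W(u)=E\,w_{1+\mathrm{Bin}(m-1,u)}. \tag{2}$$

The estimator gives average weight $W(u)$ to population rank $u$. Its bias is therefore controlled by the distance from $W$ to $\pi_B$.

**Proposition 1 (Direct quota certificate).** *Assume C1–C2, and write $w_j=a_j+v_j$ with $1\ge a_1\ge\dots\ge a_m\ge0$. Each of $\widehat G-G_B$ and $G_B-\widehat G$ exceeds*

$$M\int_0^1|W-\pi_B|+\bar M\Big(\frac{3}{2\sqrt m}+\frac1m\sum_j|v_j|\Big)\sqrt{\frac{2\log(1/\alpha)}d} \tag{3}$$

*with probability at most $\alpha$. If $B\le m$, there are weights with $v=0$ and $W=\pi_B$.*

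The proof is in Appendix A. For $B>m$, nonzero $v_j$ can reduce the first term of (3) at the expense of the second. The next section shows that the best such tradeoff has the optimal order among all procedures.

## 3 THE SMALLEST CERTIFIABLE MARGIN

### 3.1 RECORDS AND MARGINS

A *disjoint evaluation* records $s_k$, $\Gamma_k$, and the tie key for each row of cohort $k$. These are the inputs to the source paper's diagonal procedures. A certificate $L$ is any function of the records and independent randomness. For $\alpha,\beta\in(0,1/2)$, it has *margin* $\Delta$ if

$$P(L>G_B)\le\alpha,\qquad P(L<G_B-\Delta)\le\beta \tag{4}$$

for every trial and learner satisfying C1–C2. Thus, outside an event of probability $\beta$, a proposal whose gain exceeds its cost by more than $\Delta$ is certified. Let $\Delta^*(m,d,B)$ be the infimum of attainable margins, and put $z=z_{1-\alpha}+z_{1-\beta}$ for the sum of the normal quantiles.

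**Theorem 2 (Minimax margin).** *Fix $q,\alpha,\beta,M,\bar M$, and $\delta\in(0,1)$.*

*(i) There are constants $c,C>0$ such that $cn^{-1/2}\le\Delta^*\le Cn^{-1/2}$ whenever $B\le m$.*

*(ii) As $d\to\infty$, uniformly over $d\le m^{1-\delta}$ and $(1+\delta)m\le B\le\infty$,*

$$\Delta^*=\{1+o(1)\}\,\frac{8M}{\pi}\sqrt{\frac{q(1-q)}{m\log d}}\ \sum_{l=1,3,5,\dots}\frac1{l^2}\Big(\frac{z^2}{8d}\Big)^{l^2m/(2B)}. \tag{5}$$

*The lower bounds hold with prespecified scores.*

At a fixed ratio $B/m>1$, the first term of the series dominates. For population thresholds, the series equals $\pi^2/8$ and

$$\Delta^*(m,d,\infty)\sim\pi M\sqrt{\frac{q(1-q)}{m\log d}}. \tag{6}$$

Hence the root-$n$ pooling rate in Theorem 5 of the source paper cannot be retained without its boundary condition, by any method of analysis. This also applies to bands that are simultaneous over budgets and weights, since they cover this particular target.

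In the other direction, its quota correction for equal batches and integral quotas is $M\sqrt{q(1-q)/B}$. At $B=2m$, the entire optimal margin for the equal mixture is smaller than that correction by a factor of order $d^{1/4}\sqrt{\log d}$.

### 3.2 HIDE THE POSITION OF THE BOUNDARY

Measure population ranks in units of $\kappa=\sqrt{q(1-q)/m}$. A cohort locates the budget boundary with approximately standard normal error. A deployment batch does so with variance $\rho=m/B$.

Let effects alternate between $M$ and $-M$ at frequency $\omega$ near the boundary. Shifting this pattern by half a period turns a peak of the gain curve into a trough. Cohort noise reduces the evidence for this shift by the factor $e^{-\omega^2/2}$, so $d$ cohorts cannot reliably detect it when $\omega^2\approx\log d$. Batch noise reduces its effect on gain only by $e^{-\rho\omega^2/2}\approx d^{-\rho/2}$. Appendix D realizes this construction in one i.i.d. trial.

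### 3.3 EXTRAPOLATE WITH SIGNED RANK WEIGHTS

The matching estimator adds an oscillating correction at the same frequency to the usual top-$q$ weights. To first order, a fraction $1-\rho$ of its margin pays for bias and a fraction $\rho$ pays for noise.

Feedback makes the accumulated variance random, as in the source paper's two-candidate example. We estimate that variance and add one independent normal draw to raise it to its worst-case value. The resulting certificate satisfies (4) for all sufficiently large $d$. Without randomization, the same weights in (3) are valid at every sample size and attain the order of (5). Appendices B and C give the construction.

## 4 WHAT COARSE SCORES AND DATA REUSE CHANGE

The hardest scores in Section 3.2 resolve many thin groups. Most of the difficulty remains with four large groups.

**Proposition 3 (One atomic boundary).** *Restrict (4) to prespecified four-level scores whose level masses are at least $\min(q,1-q)/3$. In the regime of Theorem 2(ii), for large $d$ every margin is at least*

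$$c\,m^{-1/2}d^{-m/(2B)}(\log d)^{-3/2}.$$

The source paper's calibration both limits the number of levels and separates their edges from the budget. Proposition 3 shows that the first property alone is insufficient. Reusing cohorts, by contrast, removes the obstruction without changing the scores.

**Proposition 4 (Reuse).** *Assume C1–C2. If $s_k$ and $\Gamma_k$ are recorded on cohorts $k,\dots,d$, then margin $Cn^{-1/2}$ is attainable for all $m$, $d$, and $B\le\infty$.*

In the source paper's four-version experiments, disjoint radial bounds are tighter for the equal mixture than bounds that reuse later cohorts. In the worst case the comparison between the two designs reverses. By (6), reuse improves the population margin by a factor of at least order $\sqrt{d/\log d}$, with no additional labels.

## 5 CONCLUSION

Without boundary regularity, disjoint evaluations retain their pooled precision for batches no larger than a cohort. Equation (5) gives the exact loss for larger batches, and scoring later cohorts avoids it. We do not determine the margin when $B/m$ decreases to one or when $d$ is comparable to or larger than $m$. The constant is asymptotic in $\log d$, and we make no claim about its accuracy for a few versions. Designs that choose evaluation sizes adaptively, which help in related problems (Wang et al., 2022), are outside the lower bound.

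## A FINITE-SAMPLE RESULTS

Constants $c,C$ may depend on the quantities fixed in Theorem 2.

*Proof of Proposition 1.* Condition on $\mathcal H_{k-1}$. A row of population rank $u$ is outranked by $\mathrm{Bin}(m-1,u)$ other rows. Hence

$$E_{k-1}\,\frac1m\sum_jw_j\Gamma_{k,[j]}=\int_0^1g_kW, \tag{7}$$

which gives the first term of (3).

Replacing one row changes its own term in $\sum_ja_j\Gamma_{k,[j]}$ by at most $2\bar M$. The other rows move by at most one place, all in the same direction, and contribute at most $\bar M\sum_j|a_j-a_{j+1}|\le\bar M$. By the bounded-differences inequality, the centered $a$-part of the cohort estimate is conditionally sub-Gaussian with scale $3\bar M/(2\sqrt m)$. By Hoeffding's lemma, the centered $v$-part has scale $\bar M\sum_j|v_j|/m$. Scales add by Hölder's inequality. Iterated conditioning over cohorts and Chernoff's bound give (3).

For $B\le m$, draw $B-1$ rows without replacement from those other than the $j$th-ranked row. Let $a_j$ be the probability that fewer than $qB$ of them outrank it. These weights are nonincreasing. Randomly chosen rows of an i.i.d. sample are i.i.d., so $W=\pi_B$. □

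**From certificates to tests.** Suppose $G_B\le G_-$ under one prior on trials and $G_B\ge G_+$ under another. If $L$ has margin less than $G_+-G_-$, the test $\mathbf 1\{L>G_-\}$ has errors at most $\alpha$ and $\beta$. All our lower bounds use this reduction. To realize a given signal $\Gamma$, we take $A\sim\mathrm{Bernoulli}(1/2)$ and $Y(a)=(a-1/2)\Gamma$. Then $\Gamma=2(2A-1)Y$ is the inverse-probability signal.

*Proof of Theorem 2(i).* Proposition 1, applied at levels $\alpha$ and $\beta$, gives the upper bound. For the lower bound, let $\Gamma\in\{-M,M\}$ be independent of $X$, with mean $\pm c_0M/\sqrt n$. The two targets differ by at least $2qc_0M/\sqrt n$. The divergence between the two laws of the records is $O(c_0^2)$. For small $c_0$, Pinsker's inequality makes their total variation distance less than $1-\alpha-\beta$, which excludes the test. □

*Proof of Proposition 4.* Given $\mathcal H_{k-1}$, version $k$ has $r_k=(d-k+1)m$ i.i.d. rows. Apply to them the unbiased weights for batch size $\min(B,r_k)$. Hoeffding's inequality gives $\int|\pi_r-\pi_\infty|\le Cr^{-1/2}$ for every $r$, so the bias is at most $Cr_k^{-1/2}$. The standard deviation obeys the same bound by the proof of Proposition 1. The average of these estimates thus has expected absolute error at most $Cd^{-1}\sum_kr_k^{-1/2}\le2Cn^{-1/2}$. Markov's inequality gives (4). □

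## B CONSTRUCTION OF THE RANK WEIGHTS

### B.1 LOCAL NOTATION

All limits below are uniform in the regime of Theorem 2(ii), so $\rho=m/B\le1/(1+\delta)$. Sums over $l$ run over positive odd integers unless indicated otherwise. Set

$$\epsilon=\frac z{\sqrt{8d}}=e^{-\omega^2/2},\qquad D=D(\rho,\omega)=\frac4{\pi\omega}\sum_l\frac{e^{-\rho l^2\omega^2/2}}{l^2}. \tag{8}$$

Since $\omega^2\sim\log d$, equation (5) states that $\Delta^*\sim2M\kappa D$. We have $D\asymp\epsilon^\rho/\omega$ and $D\sqrt d\to\infty$. The map $a\mapsto\log\sum_ll^{-2}e^{-al^2}$ is uniformly continuous on $[0,\infty)$. Therefore a small additive change in $\rho\omega^2$ changes $\omega D$ by a factor close to one.

Let $\Phi_a$ and $\varphi_a$ be the distribution function and density of $N(0,a)$, with $\varphi=\varphi_1$ and $\Phi_0(x)=\mathbf 1\{x>0\}$. Say that $f$ has *size* $S$ if, for every $j$ and all large $\omega$,

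$$|f(x)|+|f'(x)|\le\omega^{C_j}S(1+|x|)^{-j}.$$

A jump at zero is allowed, and the derivative is omitted there. We use $\widehat f(\xi)=\int f(x)e^{-i\xi x}dx$. Cauchy–Schwarz and Plancherel's identity give

$$\|f\|_1\le C(\|\widehat f\|_2+\|\widehat f\,'\|_2). \tag{9}$$

For $0\le\gamma<1$, the classical Poisson kernel of a strip and its transform are

$$p_\gamma(y)=\frac{\sin\pi\gamma}{2(\cosh\pi y+\cos\pi\gamma)},\qquad \widehat p_\gamma(s)=\psi_\gamma(s)=\frac{\sinh\gamma s}{\sinh s}.$$

In particular, $p_\gamma$ is nonnegative, has integral $\gamma$, and has total variation $\tan(\pi\gamma/2)$.

### B.2 WEIGHTS UNDER GAUSSIAN RANK NOISE

**Lemma 5 (Bias and noise).** *There is a function $v$ of size $\epsilon^{\rho-1}$ such that*

$$\|\Phi_\rho-\varphi*(\Phi_0+v)\|_1\le\{1-\rho+o(1)\}D, \tag{10}$$

$$\|v-v^\circ\|_1=o(D/\epsilon),\qquad v^\circ(x)=\frac{\pi D}{2\epsilon\omega}\,p_\rho(x/\omega)\sin\omega x. \tag{11}$$

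*Proof.* **Case 1: $\rho\ge\omega^{-1/4}$.** Here $D\sim4\epsilon^\rho/(\pi\omega)$. Substitute $s=(\xi^2-\omega^2)/2$ into the identity $e^{-\rho s}=\psi_{1-\rho}(s)+e^{-s}\psi_\rho(s)$ to obtain

$$e^{-\rho\xi^2/2}=\epsilon^\rho\psi_{1-\rho}(s)+\epsilon^{\rho-1}\psi_\rho(s)e^{-\xi^2/2}. \tag{12}$$

For $\gamma\in\{\rho,1-\rho\}$, define

$$\chi_\gamma(\xi)=\psi_\gamma(s)-\psi_\gamma(\omega^2/2)e^{-\xi^2/2},\qquad K_\gamma(x)=\frac1\pi\int_0^\infty\chi_\gamma(\xi)\frac{\sin\xi x}\xi\,d\xi.$$

Put $a_0=\epsilon^{\rho-1}\psi_\rho(\omega^2/2)$. Equation (12) at $\xi=0$ shows that $1-a_0=\epsilon^\rho\psi_{1-\rho}(\omega^2/2)$, so $a_0\in[0,1]$. Take

$$v=\epsilon^{\rho-1}K_\rho+a_0(\Phi_1-\Phi_0).$$

For $x\neq0$ we have $\Phi_a(x)-1/2=\pi^{-1}\int_0^\infty e^{-a\xi^2/2}\xi^{-1}\sin(\xi x)\,d\xi$. Convolution with $\varphi$ multiplies such an integrand by $e^{-\xi^2/2}$. Thus (12) gives exactly

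$$\Phi_\rho-\varphi*(\Phi_0+v)=\epsilon^\rho K_{1-\rho}. \tag{13}$$

It remains to estimate $K_\gamma$. Cauchy's estimates on $|\operatorname{Im}s|\le1$ give $|\psi_\gamma^{(j)}(s)|\le C_je^{-(1-\gamma)|s|}$ for real $s$, and $1-\gamma\ge\omega^{-1/4}$ for large $\omega$. The function $\chi_\gamma$ is smooth, even, and zero at the origin. Hence $\chi_\gamma(\xi)/\xi$ is smooth and odd. It and each of its derivatives are bounded by a polynomial in $\omega+|\xi|$ times $\exp(-\omega^{-1/4}|s|)$. Integration by parts shows that $K_\gamma$ has size one, so $v$ has the stated size.

Write $\xi=\omega+y/\omega$. Let $b(y)=\omega\chi_\gamma(\xi)/\xi$ for $\xi>0$ and $b(y)=0$ otherwise. This function is continuous, and

$$K_\gamma(x)=\frac1{\pi\omega^2}\operatorname{Im}\Big\{e^{i\omega x}\int b(y)e^{iyx/\omega}dy\Big\}.$$

Since $s=y+y^2/(2\omega^2)$, both $b-\psi_\gamma$ and its derivative are $O(1/\omega)$ on $|y|\le\sqrt\omega$. Elsewhere they are bounded by a polynomial in $\omega+|y|$ times $\exp(-\omega^{-1/4}|y|/2)$, because $|s|\ge|y|/2$ when $\xi>0$. Both $L^2$ norms therefore tend to zero. By (9),

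$$\int\big|K_\gamma(x)-2\omega^{-2}p_\gamma(x/\omega)\sin\omega x\big|\,dx=o(1/\omega). \tag{14}$$

This proves (11), since $\|\Phi_1-\Phi_0\|_1=O(1)=o(D/\epsilon)$. Averaging over periods gives

$$\int p_\gamma(y)|\sin\omega^2y|\,dy=\frac{2\gamma}\pi+O\{\omega^{-2}\tan(\pi\gamma/2)\}=\frac{2\gamma}\pi+o(1).$$

Together with (13) and (14), this proves (10).

**Case 2: $\rho<\omega^{-1/4}$.** Set $\rho_1=\max(\rho,\omega^{-4})$ and $\omega_1^2=\omega^2-\omega^{1/8}$. Then $\rho_1\omega_1^2-\rho\omega^2\to0$, so $D(\rho_1,\omega_1)\sim D$. Also $\|\Phi_{\rho_1}-\Phi_\rho\|_1=o(D)$: this norm is at most $\omega^{-2}$, and it is nonzero only when $D\asymp1/\omega$.

We follow Sz.-Nagy's construction. The function $\mu(\xi)=e^{-\rho_1\xi^2/2}/\xi$ is convex and decreasing on $(0,\infty)$, since $-\mu'(\xi)=e^{-\rho_1\xi^2/2}(\rho_1+\xi^{-2})$. Pólya's criterion states that an even continuous function that is convex and decreases to zero on $[0,\infty)$ is the transform of a nonnegative integrable function. Hence there is such an $f$ with

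$$\widehat f(\xi)=2\sum_l\mu(l\omega_1+|\xi|).$$

Let $r(x)=f(x)\sin\omega_1x$. Telescoping gives $\widehat r(\xi)=e^{-\rho_1\xi^2/2}/(i\xi)$ for $|\xi|\ge\omega_1$. Thus the distributional transform of $\Phi_{\rho_1}-r$ is supported in $[-\omega_1,\omega_1]$. The boundedly convergent Fourier series of the square wave gives

$$\|r\|_1=\int r(x)\operatorname{sgn}(\sin\omega_1x)\,dx=\frac4\pi\sum_l\frac{\mu(l\omega_1)}l=D(\rho_1,\omega_1).$$

The Lipschitz constant of $\widehat f$ is $2\sum_l|\mu'(l\omega_1)|=O(\epsilon^\rho)$. The tail inequality $\int_{|x|>t}f\le C\sup_{|\xi|\le1/t}\{\widehat f(0)-\widehat f(\xi)\}$ then shows that $r_0=r\mathbf 1\{|x|\le\omega^3\}$ satisfies $\|r-r_0\|_1=O(D/\omega^2)$.

Choose a smooth even cutoff $\vartheta$ that equals one on $|\xi|\le\omega_1+1/\omega$, vanishes on $|\xi|\ge\omega_1+2/\omega$, and has $j$th derivative $O(\omega^j)$. For $a\in[0,1]$, define $J_a$ by $\widehat J_a(\xi)=\vartheta(\xi)e^{a\xi^2/2}$. It has integral one and size $e^{a\omega_1^2/2}$. By (9), $\|J_0\|_1=O(\sqrt\omega)$. Take

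$$\Phi_0+v=J_1*(\Phi_{\rho_1}-r_0)=J_{1-\rho_1}*\Phi_0-J_1*r_0.$$

Then $\varphi*(\Phi_0+v)=\Phi_{\rho_1}-r+J_0*(r-r_0)$, which proves (10) because $\rho\to0$. The last display also shows that $v$ has size

$$e^{(1-\rho_1)\omega_1^2/2}=\epsilon^{\rho-1}\exp\{-\omega^{1/8}/2+o(1)\}.$$

Hence $\|v\|_1=o(D/\epsilon)$. Since $\|v^\circ\|_1=O(\rho D/\epsilon)$, (11) follows. □

### B.3 TRANSFER TO EMPIRICAL RANKS

Put $x(u)=(q-u)/\kappa$ and $x_j=x((j-1)/m)$. From now on, use $w=\Phi_0+v$ and $w_j=w(x_j)$ in (2).

**Lemma 6 (Binomial rank noise).** *We have*

$$\int_0^1|W(u)-(\varphi*w)(x(u))|\,du=o(\kappa D),\qquad \int_0^1|\pi_B(u)-\Phi_\rho(x(u))|\,du=o(\kappa/\sqrt d).$$

*Proof.* Write $W(u)=Ew(x+Z_u)$, where $x=x(u)$ and $Z_u=\{u-\mathrm{Bin}(m-1,u)/m\}/\kappa$. Let $t=m^{\delta/8}$.

For $|x|\le t$, the variable $Z_u$ has mean $O(m^{-1/2})$ and variance $1+O(t/\sqrt m)$. The Berry–Esseen theorem gives $|W(u)-(\varphi*w)(x)|\le C\,\mathrm{TV}(w)\,t/\sqrt m$, where $\mathrm{TV}$ denotes total variation.

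For $|x|>t$, Hoeffding's inequality gives $P(|Z_u|>|x|/2)\le2e^{-cx^2}$. Both $W(u)$ and $(\varphi*w)(x)$ are then within $\omega^{C_j}\epsilon^{\rho-1}|x|^{-j}$ of $\Phi_0(x)$. For large fixed $j$, the first integral is consequently at most

$$\kappa\omega^C\epsilon^{\rho-1}t^2/\sqrt m\le C\kappa\omega^C\epsilon^\rho m^{-\delta/4}=o(\kappa D).$$

For finite $B$, apply the same argument with $w=\Phi_0$ and $B$ in place of $m$. It bounds the second integral by $CB^{\delta/4-1}=o(\kappa/\sqrt d)$. For $B=\infty$ that integral is zero. □

## C PROOF OF THE UPPER BOUND IN THEOREM 2(ii)

### C.1 THE NOISE IN ONE COHORT

Normalize the correction from cohort $k$ as

$$T_k=\frac{\epsilon}{M\kappa D}\cdot\frac1m\sum_jv(x_j)\Gamma_{k,[j]}.$$

**Lemma 7 (Conditional moments).** *Uniformly over trials, learners, and histories,*

$$|T_k|\le C,\qquad E_{k-1}T_k=o(1),\qquad E_{k-1}T_k^2\le\rho^2/2+o(1).$$

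*Proof.* The $x_j$ have spacing $1/(m\kappa)$, so any integrable $f$ of bounded variation satisfies

$$\frac1m\sum_j|f(x_j)|\le\kappa\|f\|_1+\frac{\mathrm{TV}(f)}m. \tag{15}$$

By (11) and (15), $T_k$ is bounded and changes by $o(1)$ when $v$ is replaced by $v^\circ$. Since $\rho\le1/(1+\delta)$, the functions $p_\rho$ are uniformly Lipschitz with uniformly exponential tails. Replacing $p_\rho$ by $p=(p_\rho-\eta)_+$ therefore changes $T_k$ by an amount whose limit superior vanishes as $\eta\downarrow0$. It suffices to treat

$$T=\frac\pi{2Mm\kappa\omega}\sum_{i=1}^mp(\widehat x_i/\omega)\sin(\omega\widehat x_i)\Gamma_i,$$

where $p$ is supported in a fixed interval $[-a,a]$ and $\widehat x_i$ is the $x_j$ assigned to row $i$.

Condition on the history. Let $F_m$ be the empirical distribution of the uniform ranks $U_i$, and put $Z_m=\{q-F_m(q)\}/\kappa$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\max_i|\widehat x_i-x(U_i)|=O_p(1)$. With probability tending to one, only the $O_p(m\kappa\omega)$ rows with $|x(U_i)|\le2a\omega$ contribute.

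The oscillation of $F_m(u)-u$ on a fixed interval of length $b$ is $O_p(\sqrt{b/m})$. Uniformly over those rows,

$$\widehat x_i=x(U_i)+Z_m+O_p(\omega^{1/2}m^{-1/4}),$$

and the remainder is $o_p(1/\omega)$. It follows that $T=\operatorname{Im}(e^{i\omega Z_m}\widehat c)+o_p(1)$, where

$$\widehat c=\frac\pi{2Mm\kappa\omega}\sum_{j=1}^mp(x(U_j)/\omega)e^{i\omega x(U_j)}\Gamma_j.$$

This i.i.d. sum has variance $O\{1/(m\kappa\omega)\}$. Because $|g_k|\le M$, its mean $c_k$ satisfies

$$|c_k|\le\frac\pi2\sup_\theta\int p(y)|\cos(\omega^2y+\theta)|\,dy\le\rho+o(1).$$

The binomial characteristic function gives $Ee^{i\omega Z_m}\to0$ and $Ee^{2i\omega Z_m}\to0$. Hence $\operatorname{Im}(e^{i\omega Z_m}c_k)$ has mean $o(1)$ and second moment $|c_k|^2/2+o(1)$. This variable and $T$ are bounded and differ by $o_p(1)$, so the moments transfer. Every bound used is uniform in the conditional law. □

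Equation (15) also gives $m^{-1}\sum_j|v(x_j)|=O(\kappa D\sqrt d)$. With Lemmas 5 and 6, the finite-sample radius (3) is therefore $O(\kappa D)$, as claimed in Section 3.3.

### C.2 COMBINING COHORTS UNDER FEEDBACK

Set

$$S=d^{-1/2}\sum_k(T_k-E_{k-1}T_k),\qquad V=\frac1d\sum_k\operatorname{Var}_{k-1}T_k,\qquad \widehat V=\frac1d\sum_kT_k^2.$$

By the proof of Proposition 1, the centered contribution of $\Phi_0$ to $\widehat G$ is $O_p(n^{-1/2})=o_p(\kappa D)$. Equation (7) and Lemmas 5 and 6 give

$$\frac{\widehat G-G_B}{M\kappa D}=b+\frac{\sqrt8}zS+o_p(1),\qquad |b|\le1-\rho+o(1). \tag{16}$$

Lemma 7 gives $V\le\rho^2/2+o(1)$ and $\widehat V=V+o_p(1)$. We complete the variance, a familiar device in martingale limit theory (see Hall & Heyde, 1980, for background). Draw an independent standard normal $Z$ and put $N=(\rho^2/2-\widehat V)_+^{1/2}Z$.

The increments $S_k$ of $S$ are $O(d^{-1/2})$. For fixed real $t$, the product $\prod_k\{e^{itS_k}/E_{k-1}e^{itS_k}\}$ has mean one and equals $e^{itS+t^2V/2}\{1+O(d^{-1/2})\}$. Therefore

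$$Ee^{it(S+N)}=e^{-t^2\rho^2/4}Ee^{itS+t^2V/2}+o(1)=e^{-t^2\rho^2/4}+o(1).$$

Along any sequence of trials and learners for which $\rho\to\rho_0$, the variable $N^*=\sqrt8(S+N)/z$ converges in law to $N(0,4\rho_0^2/z^2)$.

For fixed $\eta>0$, define

$$L=\widehat G+M\kappa D\Big\{\frac{\sqrt8}zN-(1-\rho)-\frac{2\rho z_{1-\alpha}}z-\eta\Big\}. \tag{17}$$

By (16), $L>G_B$ requires $N^*>2\rho z_{1-\alpha}/z+\eta+o_p(1)$. Similarly, $L<G_B-(2+2\eta)M\kappa D$ requires $N^*<-2\rho z_{1-\beta}/z-\eta+o_p(1)$. The limiting probabilities are strictly below $\alpha$ and $\beta$, including when $\rho_0=0$.

Every sequence has a subsequence on which $\rho$ converges. Thus (4) holds uniformly for all large $d$, with margin $(2+2\eta)M\kappa D$. Let $\eta\downarrow0$. □

## D PROOFS OF THE LOWER BOUNDS

### D.1 TWO INTERLACED LATTICES

In this appendix, define $\epsilon,\omega,D$ by (8) with a constant $z_0\in(0,z)$ in place of $z$. Put $R=\omega^4$, take $\sigma\in[\omega,\omega^2]$, and set $\lambda=\sigma^2/(1+\sigma^2)$. Let $\nu_+$ and $\nu_-$ be probability laws on

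$$(2\pi/\omega)\mathbb Z\cap[-R,R]\qquad\text{and}\qquad(2\pi/\omega)(\mathbb Z+\tfrac12)\cap[-R,R],$$

respectively, with masses proportional to $\varphi_{\sigma^2}(h)$.

**Lemma 8 (Testing the lattice).** *Let $\theta_h=\theta_0-\kappa'h$, where $\theta_0=q+O(\kappa R)$ and $\kappa'=\kappa\{1+O(\kappa R)\}$. Independently for each $k$, draw $h_k\sim\nu_\pm$ and observe $N_k\sim\mathrm{Bin}(m,\theta_{h_k})$. If $\sqrt{8d}\,e^{-\lambda\omega^2/2}\to z_1<z$, no sequence of tests has errors at most $\alpha+o(1)$ under $\nu_-$ and $\beta+o(1)$ under $\nu_+$.*

*Proof.* For a count $j$, put $y=(\theta_0-j/m)/\kappa'$. Gaussian tails for $h$ and Hoeffding's inequality show that $|y|>R/2$ has probability $o(1/d)$ under either mixture. For $|y|\le R/2$ and $|h|\le R$, Stirling's formula gives

$$P\{\mathrm{Bin}(m,\theta_h)=j\}=\frac{\varphi(y-h)}{m\kappa'}\{1+O(R^3/\sqrt m)\}.$$

The relative error is $o(d^{-1/2})$ because $d\le m^{1-\delta}$.

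Now use $\varphi_{\sigma^2}(h)\varphi(y-h)=\varphi_{1+\sigma^2}(y)\varphi_\lambda(h-\lambda y)$. Poisson summation over either full lattice gives

$$\frac{2\pi}\omega\sum_h\varphi_\lambda(h-\lambda y)=1+2\sum_{r\ge1}(\pm1)^re^{-\lambda r^2\omega^2/2}\cos(r\lambda\omega y).$$

Truncating to $|h|\le R$ and normalizing the priors contribute relative errors $O(e^{-c\omega^4})$. Hence, uniformly on $|y|\le R/2$, the mixture probabilities are

$$P_\pm(j)=\frac{\varphi_{1+\sigma^2}(y)}{m\kappa'}\Big\{1\pm\frac{z_1}{\sqrt{2d}}\cos(\lambda\omega y)+o(d^{-1/2})\Big\}.$$

Let $Q=(P_++P_-)/2$ and write $dP_\pm/dQ=1\pm\ell$, so that $|\ell|\le1$ and $E_Q\ell=0$. The $y$ grid has spacing $o(1/\omega)$, so the squared cosine averages to $1/2$ and $d\,E_Q\ell^2\to z_1^2/4$.

With probability tending to one, every $\ell(N_k)$ is $O(d^{-1/2})$. The log likelihood ratio is then $2\sum_k\ell(N_k)+o_p(1)$. By Lindeberg's theorem it converges to $N(\pm z_1^2/2,z_1^2)$ under the two mixtures. The Neyman–Pearson lemma bounds the limiting power at level $\alpha$ by $\Phi_1(z_1-z_{1-\alpha})<1-\beta$. □

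### D.2 PROOF OF THE LOWER BOUND IN THEOREM 2(ii)

Take $\sigma=\omega^2$, so that $z_1=z_0$. For $|h|\le R$, define

$$g^h(u)=M\operatorname{sgn}\sin\{\omega(x(u)-h)\}\,\mathbf 1\{|x(u)-h|\le2R\}.$$

For large $d$ its support lies in $(0,1)$, and its integral is zero by symmetry.

**An i.i.d. trial.** Given $h_1,\dots,h_d$, generate each row as follows. Draw a fair sign $\zeta$. Given $\zeta$, draw $U_1,\dots,U_d$ independently with densities $1+\zeta g^{h_k}(u)/M$ on $(0,1)$. Let $X_k$ be $x(U_k)-h_k$ clipped to $[-2R,2R]$. Set

$$X=(\zeta,X_1,\dots,X_d),\qquad s_k(X)=X_k,\qquad \Gamma=\tau(X)=M\zeta.$$

The scores are prespecified and C1–C2 hold. Each $U_k$ is uniform, and $E(\tau\mid U_k)=g^{h_k}(U_k)$. This regression is zero on both atoms of the score, so random tie-breaking leaves $g_k=g^{h_k}$.

**Information in the records.** Given $\zeta$, the score has density $\kappa\{1+\zeta\operatorname{sgn}\sin\omega s\}$ on $(-2R,2R)$, which does not involve $h_k$. Given that it falls outside this interval, it equals $2R$ with probability

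$$\theta_{h_k}=\frac{q-2\kappa R-\kappa h_k}{1-4\kappa R},$$

whatever the value of $\zeta$. Each record can therefore be simulated from one $\mathrm{Bernoulli}(\theta_{h_k})$ draw and independent randomness. The success counts are sufficient for these draws, so Lemma 8 applies to every test based on the records.

**Separation of the gains.** Let $\Lambda(y)=4(\pi\omega)^{-1}\sum_ll^{-2}\cos(l\omega y)$. This triangle wave has derivative $-\operatorname{sgn}\sin\omega y$. With $Z$ standard normal, Lemma 6 gives

$$\int_0^1g^h\pi_B=M\kappa\{E\Lambda(\sqrt\rho Z-h)-\Lambda(2R)+o(D)\}.$$

Here the event $|Z|>R$, on which the cutoff may leave the oscillating region, contributes negligibly. Termwise integration gives $E\Lambda(\sqrt\rho Z-h)=\pm D$ on the support of $\nu_\pm$. Every target under $\nu_+$ thus exceeds every target under $\nu_-$ by at least $\{2-o(1)\}M\kappa D$.

The testing reduction and Lemma 8 yield $\Delta^*\ge\{2-o(1)\}M\kappa D$. Replacing $z_0$ by $z$ changes $\rho\omega^2$ by at most $2\log(z/z_0)$. Letting $z_0\uparrow z$ completes the proof. □

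### D.3 PROOF OF PROPOSITION 3

Take $z_0=z/2$ and $\sigma=\omega$, so that $z_1=z\sqrt e/2<z$. Draw a fair sign $\zeta$ and independent $X_k\sim\mathrm{Bernoulli}(\theta_{h_k})$, where $\theta_h=q-\kappa h$. Set $\Gamma=\tau=M\zeta$ and $s_k=2X_k+\mathbf 1\{\zeta=-1\}$. Two levels have mass $\theta_{h_k}/2$ and two have mass $(1-\theta_{h_k})/2$. The counts of $X_k=1$ are sufficient for the records, so Lemma 8 applies.

From the top, the four level effects are $-M,M,-M,M$. Hence $\int_0^ug_k=-M|u-\theta_{h_k}|$ on a fixed neighborhood of $q$. Lemma 6 gives

$$G_B=-\frac{M\kappa}d\sum_kF(h_k)+o(\kappa/\sqrt d),\qquad F(h)=E|h-\sqrt\rho Z|.$$

The Fourier representation of the absolute value gives

$$F(h)-F(0)=\frac2\pi\int_0^\infty e^{-\rho\xi^2/2}\,\frac{1-\cos\xi h}{\xi^2}\,d\xi.$$

Replace $\nu_\pm$ by the untruncated measures $(2\pi/\omega)\sum_h\varphi_{\sigma^2}(h)\delta_h$. This changes the integrals of $F-F(0)$ by $O(e^{-c\omega^4})$. By Poisson summation, the difference of the two measures has transform

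$$\Theta(\xi)=2\sum_{l\in2\mathbb Z+1}e^{-\sigma^2(\xi-l\omega)^2/2}.$$

A periodized Gaussian is smallest midway between its peaks, so $\Theta(\xi)\ge\Theta(0)$ for all $\xi$. For large $d$, we also have $\Theta(\xi)-\Theta(0)\ge1$ on $[\omega-1/\omega,\omega]$. Consequently,

$$\int F\,d(\nu_--\nu_+)=\frac2\pi\int_0^\infty e^{-\rho\xi^2/2}\,\frac{\Theta(\xi)-\Theta(0)}{\xi^2}\,d\xi+O(e^{-c\omega^4})\ge\frac{c\,\epsilon^\rho}{\omega^3}.$$

Since $F$ is 1-Lipschitz, the average $d^{-1}\sum_kF(h_k)$ fluctuates by $O_p(\omega/\sqrt d)=o_p(\epsilon^\rho/\omega^3)$ under either prior. Outside events of vanishing probability, the targets are therefore separated by $cM\kappa\epsilon^\rho/\omega^3$. A smaller margin would give a test with errors at most $\alpha+o(1)$ and $\beta+o(1)$, contradicting Lemma 8. Finally, $\epsilon^\rho\asymp d^{-m/(2B)}$ and $\omega^2\sim\log d$. □
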